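\documentclass[11pt]{article}
\usepackage{fullpage,microtype,booktabs,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}

\title{Few Batches Suffice:\\ Optimal Concurrency for Attacks on Cardinality Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A union-composable cardinality sketch of size $k$ can be made to fail with $O(k^2)$ adaptive queries, whichever estimator is applied to it. The known attacks adapt after individual responses and therefore also take quadratically many rounds. We determine how many rounds, or \emph{batches}, are needed. Keeping the number of queries at $O(k^2)$, we break every fixed estimator, randomized or not, in $O(k^{1/3})$ batches, and every responder in $O(k)$ batches. These are the two ends of one trade-off. If the responder changes its estimator by a total amount of at most $v\in[1,k]$, then $O(k^{1/3}v^{2/3})$ batches suffice to force an error rate arbitrarily close to $1/2$. We construct estimators for the $k$-mins sketch that match this bound up to a factor of $(\log k)^{1/3}$. For attacks of polynomial size our bounds are tight up to constant factors, including the dependence on the accuracy. Up to polylogarithmic factors, the trade-off persists for arbitrarily large approximation factors.
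\end{abstract}

\section{Introduction}

Cardinality sketches summarize a set of keys in a few registers, from which the number of distinct keys can be estimated~\citep{FM85,Cohen97,HLL07}. A sketching map $U\mapsto S(U)$ is \emph{composable} if $S(U\cup V)$ is determined by $S(U)$ and $S(V)$. To be able to merge sketches, a system draws one map at random and keeps it. A \emph{query response (QR)} algorithm then answers each query $U$ from $S(U)$.

Since the map is reused, responses leak information that later queries can exploit. A sketch with $k$ registers handles exponentially many queries that are fixed in advance, and robust estimators handle $\tilde\Omega(k^2)$ adaptive ones~\citep{HKMMS20}. The main theorem of \citet{AC24} is that $\tilde O(k^2)$ adaptive queries defeat every QR algorithm on MinHash sketches, even for the task of telling $|U|\le A$ from $|U|\ge 2A$. The strongest form of this theorem is due to \citet{CNSSS26}. It covers all union-composable maps of rank $k$, uses $O(1+\alpha^2k^2)$ queries for a gap of $1+\alpha$, and forces any constant error fraction below $1/2$.

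\citet{AC24} proposed two measures of the cost of an attack: its \emph{size}, which is the number of queries, and its \emph{concurrency}, which is the number of batches in which they are issued. Concurrency is the relevant cost when many queries can be submitted at once but feedback is slow, as in a system that publishes its counts once a day. Both attacks above update the query distribution after individual responses, so their bound on the number of batches is also quadratic. In the other direction, \citet{AC24} showed that one batch suffices against symmetric estimators and does not suffice in general. We close the gap between these bounds.

\subsection*{Contributions and Overview}

A QR algorithm selects, for each query, a map from sketches to response probabilities. Its \emph{drift} is the total distance, in the supremum norm, between consecutive maps (Section~\ref{setup:sec}). Stateless estimators have drift $0$. They include the standard estimators and robust ones that add fresh noise to each response. A QR algorithm that replaces its estimator $v$ times has drift at most $v$. Let the gap be $1+\alpha$ with $\alpha\in(0,1]$, and let $K=\alpha^2k\ge1$.

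\begin{itemize}
\item In Section~\ref{general:sec} we attack \emph{every} QR algorithm, on every union-composable map of rank $k$, with $O(\alpha^2k^2)$ queries in $O(K)$ batches. The size and error fraction are those of \citet{CNSSS26}, and the bound on the number of batches is smaller by a factor of $k$.

\item Our main result, in Section~\ref{sweep:sec}, is an attack of the same size that uses $O(K^{1/3}v^{2/3})$ batches against drift $v\in[1,K]$. No symmetry or monotonicity of the estimator is assumed. With $\kappa$ times more queries, the number of batches is
\[
O\Big(v+v^{2/3}(K/\ln\kappa)^{1/3}\Big).
\]

\item In Section~\ref{defense:sec} we give matching estimators. It follows that attacks of size polynomial in $k$ need $\Theta\big(v+v^{2/3}(K/\log k)^{1/3}\big)$ batches in the worst case against drift $v\in[1,K]$. Against unrestricted QR algorithms the answer is $\Theta(K)$, and more queries do not help.

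\item In Section~\ref{large:sec} we extend both attacks to any gap $\Gamma\ge2$, with an overhead that is polylogarithmic in $k\Gamma$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
& Sketching maps & QR algorithm & Size & Batches\\
\midrule
\citet{AC24} & MinHash & any & $\tilde O(k^2)$ & $\tilde O(k^2)$\\
\citet{CNSSS26} & union-composable & any & $O(k^2)$ & $O(k^2)$\\
\midrule
Theorem~\ref{general:thm} & union-composable & any & $O(k^2)$ & $O(k)$\\
Theorem~\ref{sweep:thm} & union-composable & drift $v\in[1,k]$ & $O(k^2)$ & $O(k^{1/3}v^{2/3})$\\
Theorem~\ref{sweep:thm} & union-composable & stateless & $O(k^2)$ & $O(k^{1/3})$\\
\bottomrule
\end{tabular}
\caption{Attacks for the gap $[A,2A]$. In each of the last three rows, size and concurrency are simultaneously optimal up to logarithmic factors.}
\end{table}

\section{Related Work}

Attacks that score keys by their correlation with the responses descend from fingerprinting codes~\citep{BS98,Tardos03,HU14,SU15}. We take the interaction model and the use of a mask from \citet{AC24}. From \citet{CNSSS26} we take the pool lemma (Lemma~\ref{pool:lemma}), the view of the expected score as a derivative, and the mixing of test and scoring queries used in Section~\ref{general:sec}. They also show, using the mechanism of \citet{GLLMWYZ26}, that size $\alpha^2k^2$ is optimal up to logarithmic factors against general QR algorithms. The stateless estimator of \citet{CSS25} withstands $\tilde\Omega(\alpha^4k^2)$ queries. So for constant $\alpha$, nearly quadratic size is needed even at drift $0$.

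A linear number of rounds has been obtained for related problems. \citet{SSS23} showed that the quadratic attack of \citet{SU15} on statistical queries can be run in linearly many rounds. \citet{CS26} attack linear $\ell_2$ sketches in $\tilde O(1+\alpha^2k)$ rounds, and in logarithmically many when the responder only uses a sufficient statistic. Theorem~\ref{general:thm} is a counterpart of these linear bounds for cardinality sketches. The defense that answers each batch from a fresh part of the sketch is standard; see \citet{AC24,ACS25}. To our knowledge, the sublinear bounds of Theorem~\ref{sweep:thm} and the trade-off with drift are new.

Some of our tools come from parallel convex optimization. Reweighting one batch of Gaussian samples to serve nearby distributions was used by \citet{BJLLS19} and \citet{ReSQue23}. Our estimator reveals one component per batch, in the manner of the cube-root lower bound of \citet{Nemirovski94}. A chain of components that check one another also appears, with state, in \citet{GLLMWYZ26}. Drift is modeled on the variation budget of \citet{BGZ15}.

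\section{Preliminaries}\label{prelim:sec}

Let $S$ be a union-composable map on the subsets of a finite universe $\mathcal U$. It has \emph{rank} at most $k$ if every $U$ has a subset $U_0$ with $|U_0|\le k$ and $S(U_0)=S(U)$. The $k$-mins, bottom-$k$ and $k$-partition sketches, including HyperLogLog, have rank at most $k$. So does every union-composable map with $k$-bit sketches~\citep{CNSSS26}. Our attacks know $k$ but not $S$. They work for each fixed $S$, and hence for any distribution over maps.

\begin{lemma}[Pools, \citealp{CNSSS26}]\label{pool:lemma}
For disjoint $H,R\subseteq\mathcal U$, let $P(H,R)=\{x\in R: S(H\cup\{x\})\ne S(H)\}$. Adding keys of $R\setminus P(H,R)$ to a superset of $H$ does not change its sketch. If $S$ has rank at most $k$ and $(H,R)$ is a uniformly random disjoint pair of prescribed sizes, then $\E|P(H,R)|\le k|R|/(|H|+1)$.
\end{lemma}
\begin{proof}
If $S(H\cup\{x\})=S(H)$ and $V\supseteq H$, then composing with $S(V)$ gives $S(V\cup\{x\})=S(V)$. For the size, take $x$ uniform in $R$ and condition on $H'=H\cup\{x\}$. Then $x$ is uniform in $H'$. Fix $H_0\subseteq H'$ with $|H_0|\le k$ and $S(H_0)=S(H')$. If $x\notin H_0$, then $S(H)=S(H_0\cup H)=S(H'\cup H)=S(H')$. So $x\in P(H,R)$ with probability at most $k/(|H|+1)$.
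\end{proof}

Throughout, we fix a target error fraction $\eta\in(0,1/2)$ and set $\eps=\min\{0.01,\frac12-\eta\}/7$. Implicit constants depend only on $\eta$.

\section{Attack Setup with Batches}\label{setup:sec}

\begin{problem}[Soft threshold $A$ with gap $\Gamma$]
The response to $U$ is a bit $Z$. It is an \emph{error} if $Z=1$ and $|U|\le A$, or if $Z=0$ and $|U|\ge\Gamma A$.
\end{problem}

The interaction is a sequence of batches, each as in Algorithm~\ref{batch:algo}. With one query per batch, this is the informed responder model of \citet{AC24} and \citet{CNSSS26}. Larger batches restrict only the attacker.

\begin{algorithm2e}[h]\caption{One batch of the interaction}\label{batch:algo}
\small\DontPrintSemicolon
Attacker announces a list of query distributions\;
\ForEach{distribution $\mathcal D_t$ in the list, in order}{
QR, knowing $S$ and the whole execution so far, selects a map $\pi_t$ from sketches to $[0,1]$\;
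$U_t\sim\mathcal D_t$ is drawn with fresh randomness, and the response is $Z_t\sim\Bern[\pi_t(S(U_t))]$\;
QR learns $U_t$ and the randomness used to draw it\;
}
Attacker receives the responses\;
\end{algorithm2e}

\begin{definition}[Drift and success]
QR has \emph{drift} at most $v$ if $\sum_t\|\pi_{t+1}-\pi_t\|_\infty\le v$ in every execution. An attack of size $r$ issues at most $r$ queries. It \emph{succeeds} against QR if, with probability at least $0.99$, there are at least $\eta r$ errors.
\end{definition}

\begin{remark}[Correct maps]
\citet{AC24} require QR to select a map with small error probability on $\mathcal D_t$, and to report failure if there is none. While its maps have error probability at most $\eta/2$, QR accumulates $\eta r$ errors with probability $O(1/r)$, by Chebyshev's inequality. So a successful attack also forces failure in their sense, with probability $0.99-O(1/r)$.
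\end{remark}

\paragraph{Attack Framework}
Our attacks fix a ground set $R$ of $n$ keys and an \emph{encoding} that turns a vector $y\in\mathbb R^R$ into a query $U(y)$. They take a width $w>0$, an integer bound $m\le n$ on the pool size, and a tolerance $d\in[1,m]$ for wrongly masked keys. We write
\[
T=w^2m,\qquad \lambda=\ln\frac{n}{\eps d},
\]
and always have $T\ge1$. For the gap $1+\alpha$ we set
\begin{equation}\label{instance:eq}
m=d=\lceil10k/\eps^2\rceil,\quad n=40m,\quad \Phi(w/2)=0.5+0.4\alpha,\quad A=(0.6-0.3\alpha)n,
\end{equation}
where $\Phi$ is the standard normal distribution function. We draw uniformly random disjoint sets $H,R$ of sizes $4m,n$ and use
\[
U(y)=H\cup\{x\in R: y_x>w/2\}.
\]
Here $2\alpha\le w\le3\alpha$, so $K\le T=O(K)$ and $\lambda=O(1)$.

The attacker keeps a score $C[x]$ for each $x\in R$, initially $0$. It also keeps a \emph{mask} $\mu$, which is a set $M\subseteq R$, initially empty, with a \emph{level} $\mu_x\in[0,w]$ for each $x\in M$. Let $\cG(\mu,\tau)$ be the distribution of a vector of independent normal coordinates with variance $1$, with mean $\mu_x$ for $x\in M$ and mean $\tau$ for $x\notin M$. We use three kinds of queries.
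\begin{itemize}
\item A \emph{probe at $\tau$} draws $y\sim\cG(\mu,\tau)$.
\item A \emph{scoring query for $[a,b]$} draws $\tau$ uniformly from $[a,b]$ and then $y\sim\cG(\mu,\tau)$.
\item A \emph{challenge} draws a fair bit $\chi$. It draws $y\sim\cG(\emptyset,w)$ if $\chi=1$ and $y\sim\cG(\mu,0)$ if $\chi=0$. It is \emph{missed} if $Z\ne\chi$.
\end{itemize}
The random $\tau$ and $\chi$ are part of the draw, so QR selects its map without them.

Scores are updated in at most $N$ \emph{phases} of $B$ queries each. Each scoring query in a phase has a weight $W\ge0$, specified by the attack, and adds to $C[x]$ the amount
\begin{equation}\label{score:eq}
X_x=WZ\,(y_x-\tau)\ \text{ for }x\notin M,\qquad X_x=0\ \text{ for }x\in M.
\end{equation}
When a phase for $[a,b]$ ends, every $x\notin M$ whose score is at least the cutoff
\[
C^*=\sqrt{2\lambda\kappa NB/\eps}
\]
joins $M$ at level $b$. The parameter $\kappa\ge1$ will bound the moments of the weights.

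\section{Batched Attack on General QR}\label{general:sec}

\begin{algorithm2e}[h]\caption{\texttt{Batched Attacker}}\label{general:algo}
\small\DontPrintSemicolon
$\kappa\gets1$; $B\gets m$; $N\gets\lceil25\lambda T/\eps^7\rceil$; $r\gets NB$\;
\For{$j=1,\dots,N$}{
Issue a batch of $B$ queries. As part of its draw, each is a scoring query for $[0,w]$ with probability $\eps$, and a challenge otherwise\;
Score the batch as one phase, with $W=1$ for scoring queries and $W=0$, $X=0$ for challenges\;
}
\end{algorithm2e}

\begin{theorem}[Utility of Algorithm~\ref{general:algo}]\label{general:thm}
Let $\alpha\in(0,1]$ and $K=\alpha^2k\ge1$, and use the parameters~\eqref{instance:eq}. Let $S$ be union-composable of rank at most $k$, on a universe of at least $44m=O(k)$ keys. For threshold $A$ and gap $1+\alpha$, Algorithm~\ref{general:algo} succeeds against every QR algorithm. It has size $O(\alpha^2k^2)$ and uses $O(K)$ batches.
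\end{theorem}

\paragraph{Analysis Highlights}
The proof is in Appendices~\ref{misses:sec} and~\ref{errors:sec}. A map that does well on challenges gives the pool an expected score of $\Omega(1/w)$ per query, or $\Omega(NB/w)$ overall. A key stops gaining score once it is masked, but it can overshoot the cutoff within a batch. Since a response is a single bit, the score vector that a batch adds to the whole pool has expected Euclidean norm $O(B)$. The pool can therefore absorb only $O(B\sqrt{mN})$ score. So QR cannot do well for more than $O(w^2m)$ batches.

\section{Sweep Attack on QR with Bounded Drift}\label{sweep:sec}

Algorithm~\ref{sweep:algo} splits $[0,w]$ into $L$ windows of length $\delta$. A \emph{sweep} visits them from the top down. It lowers the cardinality of the queries while keeping the probability of the response $1$ from dropping. The attacker stays in a window $[a,b]$ and masks keys until the response probability at $a$ is not much below that at $b$.

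One batch serves many phases. It consists of \emph{blocks}, and each block has $B$ probes at $b$, then $B$ probes at $a$, then $B$ scoring queries for $[a,b]$. All are drawn with the mask $\mu^0$ that is in force when the batch is issued. By the time a block is processed, the current mask $\mu$ extends $\mu^0$ by a set $Y$ of keys at level $b$. We correct for this with the likelihood ratio of $\cG(\mu,\tau)$ to $\cG(\mu^0,\tau)$:
\begin{equation}\label{weight:eq}
W=\exp\Big((b-\tau)\sum_{x\in Y}(y_x-\tau)-\tfrac12|Y|(b-\tau)^2\Big).
\end{equation}
Given $v\in[1,T]$ and $\kappa\ge3$, and with a sufficiently large constant $c_1$, the parameters are
\begin{gather*}
J=\lceil v/\eps\rceil,\qquad L=\Big\lceil\Big(\frac{T}{v\ln\kappa}\Big)^{1/3}\Big\rceil,\qquad \delta=w/L,\qquad\theta=\eps/L,\\
N=\lceil100\lambda T/\eps^5\rceil,\qquad B=\lceil c_1\kappa\lambda(m+T)\rceil,\qquad h=\lceil N/(JL)\rceil,\\
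r_0=90NB,\qquad r_1=J\lceil r_0/(\eps J)\rceil,\qquad r=r_0+r_1.
\end{gather*}

\begin{algorithm2e}[t]\caption{\texttt{Sweep Attacker}}\label{sweep:algo}
\small\DontPrintSemicolon
\For{each of $J$ sweeps}{
Set the level of every key in $M$ to $w$\tcp*{$M$ and the scores are kept}
\For{$\ell=L,L-1,\dots,1$}{
$[a,b]\gets[(\ell-1)\delta,\ell\delta]$\;
\Repeat{the window is closed}{
$\mu^0\gets\mu$; issue one batch of $h$ blocks drawn with $\mu^0$\;
\ForEach{block of the batch, in order, using the weights~\eqref{weight:eq}}{
$\hat D\gets\frac1B\sum_{\text{probes at }b}WZ-\frac1B\sum_{\text{probes at }a}WZ$\;
\lIf{$\hat D\le2\theta$}{close the window and discard the rest of the batch}
\Else{
Score the $B$ scoring queries as one phase\tcp*{masks at level $b$}
\lIf{$N$ phases have been scored in total or $|M|>2m$}{\textbf{halt}}
\lIf{$|Y|\delta^2>(\ln\kappa)/6$}{discard the rest of the batch}
}
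}
}
}
Issue one batch of $r_1/J$ challenges\;
}
\end{algorithm2e}

\begin{theorem}[Utility of Algorithm~\ref{sweep:algo}]\label{sweep:thm}
In the setting of Theorem~\ref{general:thm}, let $1\le v\le K$ and $\kappa\ge3$. Algorithm~\ref{sweep:algo} succeeds against every QR algorithm of drift at most $v$. It has size $O(\kappa\alpha^2k^2)$ and uses
\[
O\Big(v+v^{2/3}(K/\ln\kappa)^{1/3}\Big)
\]
batches.
\end{theorem}

\subsection{Proof Overview}
The proof is in Appendices~\ref{misses:sec} and~\ref{errors:sec}. It rests on two effects of masking a key at the top of the current window.

First, the distribution of a probe at $b$ does not change. The drops in response probability across the closed windows therefore telescope. Each is $O(\eps/L)$, so a fixed map responds $1$ almost as often at the bottom of a sweep as at the top. It then misses about half of the challenges or more. QR can escape only by spending a constant amount of drift, which it cannot afford in most of the $J$ sweeps.

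Second, the other distributions in the window move by at most $\delta$ in one coordinate. The weights have bounded moments until about $(\ln\kappa)/\delta^2$ keys have been masked, and until then the batch remains usable. The number of batches is thus of order $vw/\delta+m\delta^2/\ln\kappa$, and our choice of $\delta$ balances the two terms.

The size stays quadratic because scores carry over between windows and between sweeps. A block is scored only if the estimated slope of the response probability exceeds $2\theta/\delta=2\eps/w$. Each phase is then as productive as one of Algorithm~\ref{general:algo}, and $O(K)$ phases suffice for the whole attack.

\begin{remark}[Slow reaction]
Let $\alpha=1$, and suppose that QR can replace its map only once every $s$ batches. Its drift over $O(k^{1/3}v^{2/3})$ batches is at most $v$ once $v$ is a large multiple of $1+k/s^3$. Hence $O(k^{1/3}+k/s^2)$ batches suffice. (If this $v$ exceeds $k$, use Theorem~\ref{general:thm}.)
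\end{remark}

\section{Matching Estimators}\label{defense:sec}

The $k$-mins sketch has registers $\min_{x\in U}h_i(x)$ for $i\in[k]$, where the hash values $h_i(x)$ are independent exponential variables of rate $1$.

\begin{theorem}[The batches are necessary]\label{defense:thm}
There is $c=c(\eta)>0$ such that the following holds for the $k$-mins sketch on any universe. Let $A>0$, $\alpha\in(0,1]$, $1\le v\le K=\alpha^2k$ and $r\ge2$. There is a QR algorithm for threshold $A$ and gap $1+\alpha$, of drift at most $v-1$, such that every attack of size $r$ with at most
\[
c\Big(v+v^{2/3}\big(K/\ln(rk)\big)^{1/3}\Big)
\]
batches causes $\eta r$ or more errors with probability at most $0.01$.
\end{theorem}

\begin{proof}
For a fixed $U$, each register is at most $1/A$ independently with probability $p(U)=1-e^{-|U|/A}$. The values of $p$ at cardinalities $A$ and $(1+\alpha)A$ differ by $e^{-1}(1-e^{-\alpha})>\alpha/5$. Let $p^*$ be their midpoint. If $|z-p(U)|\le\alpha/10$, then the response $\mathbf 1\{z>p^*\}$ is not an error. Put
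\[
u=\lfloor v\rfloor,\qquad L=\Big\lfloor\Big(\frac{K}{4000\,u\ln(rk)}\Big)^{1/3}\Big\rfloor .
\]

\emph{Case $L\ge1$.} Since $uL=\Omega(v+v^{2/3}(K/\ln(rk))^{1/3})$, it suffices to withstand $uL$ batches. Form $u$ disjoint groups of $L$ components, each component having $g=\lfloor k/(uL)\rfloor$ registers. Each group serves $L$ consecutive batches through a single map, so the drift is at most $u-1$.

The map is as follows. Let $\hat p_i$ be the fraction of registers in component $i$ that are at most $1/A$, and let $\gamma=\alpha/(20L)$. Set $z_L=\hat p_L$. For $i=L-1,\dots,1$, let $z_i$ be the point of $[z_{i+1}-2\gamma,z_{i+1}+2\gamma]$ nearest to $\hat p_i$. The response is $\mathbf 1\{z_1>p^*\}$.

Consider a hybrid that, in the $j$th batch served by a group, starts the recursion from $z_j=\hat p_j$. In the hybrid, the queries of that batch depend only on earlier groups and on components $1,\dots,j-1$. They are independent of components $j,\dots,L$. By Hoeffding's inequality, every query satisfies $|\hat p_i-p(U)|\le\gamma$ for all $i\ge j$, except with total probability at most
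\[
2rLe^{-2g\gamma^2}\le2rk\,e^{-K/(400uL^3)}\le2(rk)^{-9}<0.01 .
\]
On this event, downward induction shows that the full recursion has $z_i=\hat p_i$ for all $i\ge j$. So the real and hybrid executions coincide. Moreover $|z_1-p(U)|\le\gamma+2\gamma(j-1)<\alpha/10$, so there are no errors.

\emph{Case $L=0$.} Now $K/\ln(rk)=O(v)$, so it suffices to withstand every number of batches up to some $\Omega(v)$. Take $b=\lfloor\min\{u,K/(100\ln(100/\eta))\}\rfloor$, where the minimum is $\Omega(v)$. If $b=0$ there is nothing to prove. Otherwise, answer each of $b$ batches by comparing the empirical fraction on $\lfloor k/b\rfloor$ fresh registers with $p^*$. The drift is at most $u-1$. Each response is an error with probability at most $e^{-K/(100b)}\le\eta/100$, and Markov's inequality completes the proof.
\end{proof}

Theorem~\ref{sweep:thm} with $\kappa=\max\{3,k\}$ matches this bound for polynomial $r$. Taking $v=K$ shows that Theorem~\ref{general:thm} has optimal concurrency among attacks of any size.

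\section{Attacks for Large Gaps}\label{large:sec}

Only the encoding has to change for a large gap. In this section $\tilde O$ hides powers of $\log(k\Gamma)$.

\begin{theorem}[Utility for any gap]\label{large:thm}
For every $k$ and $\Gamma\ge2$ there are a threshold $A$ and a size $n_0=O(k\Gamma\log\Gamma)$ such that the following holds for gap $\Gamma$, for all union-composable maps of rank at most $k$ on at least $n_0$ keys. An attack of size $\tilde O(k^2)$ with $\tilde O(k)$ batches succeeds against every QR algorithm. For $v\in[1,k]$, an attack of size $\tilde O(k^2)$ with $\tilde O(k^{1/3}v^{2/3})$ batches succeeds against every QR algorithm of drift at most $v$.
\end{theorem}

The proof is in Appendix~\ref{largeproof:sec}. We arrange the keys in layers of doubling size that enter the query one after another as $\tau$ grows. Each layer contributes at most $k$ keys to the pool in expectation.

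An error for gap $\Gamma$ is also an error for gap $2$, so by Theorem~\ref{defense:thm} the concurrency is optimal up to the hidden factors. The universe size is optimal up to a factor $O(\log\Gamma)$. Indeed, if $\Gamma>\lceil|\mathcal U|/k\rceil$, split $\mathcal U$ evenly into $k$ parts, record which parts $U$ meets, and respond $1$ when it meets more than $A$ of them. This never errs.

\section{Conclusion}

The concurrency needed to attack a union-composable cardinality sketch is governed by how much the estimator changes. It ranges from about $k^{1/3}$ batches for a fixed estimator to $k$ for an unrestricted one, and quadratic size suffices throughout. Two questions are not settled here. For small $\alpha$ and small drift, we do not show that the size $\alpha^2k^2$ is optimal, since the known stateless defense gives $\tilde\Omega(\alpha^4k^2)$. Also, we save the last factor of $(\log k)^{1/3}$ in concurrency only by increasing the size polynomially.

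\appendix

\section{Analysis of the Attacks}\label{misses:sec}

This section shows that both attacks cause many misses. It uses the sketch and the encoding only through the existence of a pool.

\begin{proposition}[Misses]\label{misses:prop}
Let $P\subseteq R$ be fixed, with $|P|\le m$. Suppose that the response to the $t$th query is $\Bern[f_t(y)]$, where $f_t:\mathbb R^R\to[0,1]$ is measurable, is selected before the query is drawn, and depends only on the coordinates in $P$. For Algorithm~\ref{sweep:algo}, suppose also that $\sum_t\|f_{t+1}-f_t\|_\infty\le v$ in every execution.

Then for both algorithms, with probability at least $1-5\eps$, we have $|M\setminus P|<d$ throughout and at least $(\frac12-6\eps)r$ challenges are missed. Both issue at most $r$ queries. Algorithm~\ref{general:algo} has $r=O(\lambda Tm)$ and uses $O(\lambda T)$ batches. Algorithm~\ref{sweep:algo} has $r=O(\kappa\lambda^2T(m+T))$ and uses $O(v+v^{2/3}(T/\ln\kappa)^{1/3})$ batches.
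\end{proposition}

\subsection{Preliminaries}

Write $f[\mu,\tau]=\E_{y\sim\cG(\mu,\tau)}f(y)$. The \emph{past} of a query is everything that precedes its draw, including the earlier responses in its batch and the choice of $f_t$. The attacker processes a batch in order. So the past of a query determines whether it is used, and the mask with which it is processed.

Given its past, a challenge is missed with probability $(1-\mathrm{adv}_t)/2$, where
\[
\mathrm{adv}_t=f_t[\emptyset,w]-f_t[\mu,0].
\]
The number of misses minus the sum of their conditional probabilities is a martingale with variance at most $r/4$. Since $r\ge N\ge\eps^{-3}$, Chebyshev's inequality gives that with probability at least $1-\eps$,
\begin{equation}\label{misscount:eq}
\#\text{misses}\ \ge\ \sum_t\Pr[\text{query $t$ is a miss}\mid\text{past}]-\eps r .
\end{equation}

\begin{lemma}[One query]\label{one:lemma}
Condition on the past of a probe or scoring query, and let $f$ be its map. Suppose that it is drawn with $\mu^0$ at some $\tau\in[a,b]$ and is processed with the weight~\eqref{weight:eq}, where $\mu$ extends $\mu^0$ by $Y$ at level $b$ and $|Y|(b-a)^2\le(\ln\kappa)/6$. Then $\E[WZ\mid\tau]=f[\mu,\tau]$ and $\E[W^4\mid\tau]\le\kappa$. For a scoring query, the increments~\eqref{score:eq}, with $X_P=(X_x)_{x\in P}$, satisfy:
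\begin{itemize}
\item[(i)] $\E\sum_{x\in P}X_x=(f[\mu,b]-f[\mu,a])/(b-a)$.
\item[(ii)] $\|\E X_P\|_2\le1$, $\ \E\|X_P\|_2^2\le\kappa m$, and $\E(\sum_{x\in P}X_x)^2\le\kappa m$.
\item[(iii)] $\E\exp(sX_x-s^2W^2/2)\le1$ for all $x\notin P$ and $s\in\mathbb R$.
\end{itemize}
\end{lemma}
\begin{proof}
Given $\tau$, the weight $W$ is the density of $\cG(\mu,\tau)$ with respect to $\cG(\mu^0,\tau)$. This gives $\E[WZ\mid\tau]=f[\mu,\tau]$. The Gaussian moment generating function gives $\E[W^4\mid\tau]=\exp(6|Y|(b-\tau)^2)\le\kappa$. In particular $\E[W^2\mid\tau]\le\kappa$.

For $x\notin M$, the same change of measure gives
\[
\E[X_x\mid\tau]=\E_{y\sim\cG(\mu,\tau)}[f(y)(y_x-\tau)].
\]
Differentiating the Gaussian density shows that the sum of these terms over $x\in P\setminus M$ is $\frac{\partial}{\partial\tau}f[\mu,\tau]$. Averaging over $\tau$ proves (i).

The variables $y_x-\tau$ for $x\notin M$ are orthonormal under $\cG(\mu,\tau)$. Bessel's inequality gives $\|\E[X_P\mid\tau]\|_2\le1$, and averaging preserves this bound. These variables are also independent of $W$. Together with $Z\le1$, this gives the other two bounds in (ii).

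For $x\notin P\cup M$, the variable $y_x-\tau$ is standard normal and independent of $(W,Z)$. So $\E[e^{sX_x}\mid W,Z]\le e^{s^2W^2/2}$. For $x\in M$ we have $X_x=0$. This proves (iii).
\end{proof}

In Algorithm~\ref{general:algo} we have $Y=\emptyset$, and a query has $W=0$ and $X=0$ with probability $1-\eps$. Thus (ii) and (iii) hold for each of its queries, and (i) holds with the right side multiplied by $\eps$.

\subsection{The score that the pool can absorb}

Let $G$ be the sum, over all queries in all phases, of $\E[\sum_{x\in P}X_x\mid\text{past}]$.

\begin{lemma}[Score budget]\label{budget:lemma}
For both algorithms, the final mask satisfies $\Pr[|M\setminus P|\ge d]\le2\eps$, and
\[
\E\max\{G,0\}\le5B\sqrt{\lambda mN/\eps}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the sum of $W^2$ over the at most $NB$ queries in phases, and let $\bar Q=\kappa NB/\eps$. By Markov's inequality, $\Pr[Q>\bar Q]\le\eps$. For $x\notin P$, Lemma~\ref{one:lemma}(iii) shows that the running value of $\exp(sC[x]-s^2Q/2)$ is a supermartingale that starts at $1$. A masked key has final score at least $C^*$. Taking $s=C^*/\bar Q$, we get
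\[
\Pr[x\in M,\ Q\le\bar Q]\le e^{-(C^*)^2/(2\bar Q)}=e^{-\lambda}=\eps d/n .
\]
Summing over $x$ and applying Markov's inequality proves the first claim.

Let $\Delta_j\in\mathbb R^P$ be the score added to the pool in phase $j$, or $0$ if there is no such phase. It is a sum of $B$ conditional means and $B$ martingale differences. Both algorithms have $B\ge\kappa m$, so Lemma~\ref{one:lemma}(ii) gives
\[
\E\|\Delta_j\|_2^2\le2B^2+2B\kappa m\le4B^2 .
\]
The score of a key changes only in phases that it begins below $C^*$. Hence $C[x]\le C^*+\max_j|\Delta_{j,x}|$ for $x\in P$. By the Cauchy--Schwarz inequality,
\[
\sum_{x\in P}C[x]\le mC^*+\Big(m\sum_{j\le N}\|\Delta_j\|_2^2\Big)^{1/2}.
\]
The right side is nonnegative, and its expectation is at most $B\sqrt{2\lambda mN/\eps}+2B\sqrt{mN}$. Finally, $\sum_{x\in P}C[x]-G$ is a martingale with second moment at most $NB\kappa m\le NB^2$. Its expected absolute value is at most $B\sqrt N$. Adding the three terms proves the second claim.
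\end{proof}

\subsection{Proof of Proposition~\ref{misses:prop} for Algorithm~\ref{general:algo}}

The size and the number of batches are immediate. All levels equal $w$, so $\cG(\mu,w)=\cG(\emptyset,w)$. Let $\overline{\mathrm{adv}}$ be the average of $\mathrm{adv}_t$ over the $r$ queries. Lemma~\ref{one:lemma}(i) gives $G=\eps NB\,\overline{\mathrm{adv}}/w$. By Lemma~\ref{budget:lemma},
\[
\E\max\{\overline{\mathrm{adv}},0\}\le5\sqrt{\frac{\lambda T}{\eps^3N}}\le\eps^2 .
\]
So $\overline{\mathrm{adv}}\le\eps$ with probability at least $1-\eps$. Query $t$ is a miss with conditional probability $(1-\eps)(1-\mathrm{adv}_t)/2$. By~\eqref{misscount:eq} there are then at least $(1-\eps)^2r/2-\eps r\ge(\frac12-2\eps)r$ misses. Including the bound on the mask, the failure probability is at most $4\eps$. \qed

\subsection{Proof of Proposition~\ref{misses:prop} for Algorithm~\ref{sweep:algo}}

Since $1\le v\le T$ and $\ln\kappa\ge1$, the parameters satisfy
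\begin{equation}\label{params:eq}
L^3\le8T,\qquad vL\le2T,\qquad JL\le4T/\eps\le N .
\end{equation}
The rule for discarding a batch ensures that Lemma~\ref{one:lemma} applies in every processed block.

\paragraph{Batches and size.}
The processing of a batch of blocks ends in one of four ways.
\begin{itemize}
\item A window is closed. This happens at most $JL$ times.
\item The attack halts. This happens at most once.
\item More than $(\ln\kappa)/(6\delta^2)$ keys were masked during the batch, and $|M|\le2m$. This happens at most $12T/(L^2\ln\kappa)\le12vL\le12JL$ times.
\item All $h$ blocks were scored. This happens at most $N/h\le JL$ times.
\end{itemize}
So there are at most $15JL$ such batches. Since $h\le2N/(JL)$, they contain at most $15JL\cdot3Bh\le r_0$ queries. The challenges add at most $J$ batches and $r_1$ queries. The stated bounds follow from $JL=O(v+v^{2/3}(T/\ln\kappa)^{1/3})$ and $r=O(NB)$.

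\paragraph{Accuracy of the probes.}
Each processed block is scored or closes a window, so there are at most $2N$ of them. Consider the $j$th, with window $[a,b]$, mask $\mu$ and estimate $\hat D_j$. Let $f$ be the map selected for its first query, and put
\[
D_j=f[\mu,b]-f[\mu,a].
\]
Let $v_j$ be the drift between consecutive queries within the block, so that $\sum_jv_j\le v$. Every map used in the block is within $v_j$ of $f$.

By Lemma~\ref{one:lemma}, the conditional mean of $WZ$ for a probe at $\tau$ is within $v_j$ of $f[\mu,\tau]$. Therefore $|\hat D_j-D_j|\le2v_j+|e_j|$, where $Be_j$ is a sum of $2B$ martingale differences $\xi_t$ with $\E\xi_t^4\le16\kappa$. (If there is no $j$th block, set $e_j=0$.) The inequality of \citet{Burkholder73} states that $\E(\sum_t\xi_t)^4\le c_0\,\E(\sum_t\xi_t^2)^2$ for an absolute constant $c_0$. With the Cauchy--Schwarz inequality, it gives $\E e_j^4=O(\kappa/B^2)$. By~\eqref{params:eq},
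\[
\E\sum_j\frac{e_j^4}{\theta^3}=O\Big(\frac{N\kappa L^3}{B^2}\Big)=O\Big(\frac{\kappa\lambda T^2}{B^2}\Big)\le\eps
\]
when $c_1$ is large enough. So with probability at least $1-\eps$ we have $\sum_je_j^4/\theta^3\le1\le v$. Assume this from now on. Put $\rho_j=2v_j+e_j^4/\theta^3$. Since $|e|\le\theta+e^4/\theta^3$ for every real $e$,
\begin{equation}\label{accuracy:eq}
|\hat D_j-D_j|\le\theta+\rho_j\ \text{ for all }j,\qquad\sum_j\rho_j\le3v .
\end{equation}

\paragraph{The attack does not halt early.}
If block $j$ is scored, then $\hat D_j>2\theta$, so $D_j\ge\theta-\rho_j$. By Lemma~\ref{one:lemma}(i), each of its scoring queries contributes at least $(D_j-2v_j)/\delta$ to $G$. If $N$ blocks are scored, then by~\eqref{accuracy:eq} and~\eqref{params:eq},
\[
G\ge\frac B\delta(N\theta-5v)=\frac Bw(\eps N-5vL)\ge\frac{\eps NB}{2w}.
\]
By Lemma~\ref{budget:lemma} and Markov's inequality, $G$ is this large with probability at most $10\sqrt{\lambda T/(\eps^3N)}\le\eps$. Also, except with probability $2\eps$, we have $|M\setminus P|<d$ and hence $|M|<2m$. Excluding these events, all $J$ sweeps are completed.

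\paragraph{Telescoping over a sweep.}
Fix a sweep. Let $v'$ be the drift from its first query to its last challenge, and let $\rho'$ be the sum of $\rho_j$ over its processed blocks. Put $\nu_L=\cG(\emptyset,w)$. For $\ell=L,\dots,1$, put $\nu_{\ell-1}=\cG(\mu,(\ell-1)\delta)$, where $\mu$ is the mask when window $\ell$ is closed. Write $\nu f$ for the expectation of $f$ under $\nu$.

When window $\ell$ is entered we have $\cG(\mu,\ell\delta)=\nu_\ell$. For $\ell=L$ this holds because all levels were reset to $w$, and for $\ell<L$ it holds by definition. Masking keys at level $\ell\delta$ preserves the equality. Let $g_\ell$ be the first map of the block $j$ that closes window $\ell$. Then, by~\eqref{accuracy:eq},
\[
\nu_\ell g_\ell-\nu_{\ell-1}g_\ell=D_j\le3\theta+\rho_j .
\]
A challenge of this sweep that is answered with a map $f$ has advantage
\[
\nu_Lf-\nu_0f=\sum_{\ell=1}^L(\nu_\ell g_\ell-\nu_{\ell-1}g_\ell)+\nu_L(f-g_L)+\Big[\sum_{\ell=1}^{L-1}\nu_\ell(g_{\ell+1}-g_\ell)+\nu_0(g_1-f)\Big].
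\]
The maps $g_L,\dots,g_1,f$ were selected in this order. So $\nu_L(f-g_L)$ and the bracket are each at most $v'$. The advantage is therefore at most $3\eps+\rho'+2v'$.

All sweeps have the same number of challenges. By~\eqref{accuracy:eq}, the average advantage over all challenges is at most $3\eps+5v/J\le8\eps$. Since $r_1\ge(1-\eps)r$, inequality~\eqref{misscount:eq} gives at least
\[
(\tfrac12-4\eps)(1-\eps)r-\eps r\ge(\tfrac12-6\eps)r
\]
misses. The excluded events have total probability at most $5\eps$. \qed

\section{From Misses to Errors}\label{errors:sec}

\subsection{Proofs of Theorems~\ref{general:thm} and~\ref{sweep:thm}}

Use the parameters~\eqref{instance:eq} and let $P=P(H,R)$. By Lemma~\ref{pool:lemma}, $\E|P|\le10k$, so $|P|\le m$ except with probability $\eps^2$. Fix such a pair $(H,R)$. The same lemma shows that $f_t(y)=\pi_t(S(U(y)))$ depends only on the coordinates in $P$. Also $\|f_{t+1}-f_t\|_\infty\le\|\pi_{t+1}-\pi_t\|_\infty$. Thus Proposition~\ref{misses:prop} applies. Since $\lambda=O(1)$, $m=O(k)$ and $K\le T=O(K)$, it gives the claimed sizes and numbers of batches.

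A key whose coordinate has mean $w$ is in $U(y)$ with probability $0.5+0.4\alpha$. For mean $0$ the probability is $0.5-0.4\alpha$, and for other levels it lies in between. Recall that $|H|=0.1n$. For a challenge issued while $|M|\le2m=n/20$,
\begin{align*}
\E[\,|U|\mid\chi=1]&=(0.6+0.4\alpha)n\ \ge\ (1+\alpha)A+0.1\alpha n,\\
\E[\,|U|\mid\chi=0]&\le(0.6-0.4\alpha)n+0.8\alpha|M|\ \le\ A-0.06\alpha n .
\end{align*}
In both cases the variance is at most $n/4$. Call such a challenge \emph{atypical} if $\chi=1$ and $|U|\le(1+\alpha)A$, or if $\chi=0$ and $|U|\ge A$. By Chebyshev's inequality this has probability at most $70/(\alpha^2n)\le\eps^2$. By Markov's inequality, there are at most $\eps r$ atypical challenges, except with probability $\eps$.

On the event of Proposition~\ref{misses:prop} we have $|M|\le2m$ throughout, and every miss that is not atypical is an error. So with probability at least $1-7\eps\ge0.99$ there are at least $(\frac12-7\eps)r\ge\eta r$ errors. \qed

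\subsection{Proof of Theorem~\ref{large:thm}}\label{largeproof:sec}

Let $I=\lceil\log_2\Gamma\rceil+2$, $m=\lceil kI/\eps\rceil$, $A=2m$ and $n_0=2^Im$. Draw uniformly random disjoint layers $R_0,\dots,R_I$ with $|R_0|=m$ and $|R_i|=2^{i-1}m$ for $i\ge1$. Write $R_{<i}=R_0\cup\dots\cup R_{i-1}$, so that $|R_{<i}|=|R_i|$. Let
\[
R=\bigcup_{i\ge1}R_i,\qquad P=\bigcup_{i\ge1}P(R_{<i},R_i).
\]
By Lemma~\ref{pool:lemma}, $\E|P|\le kI$, so $|P|\le m$ except with probability $\eps$. Fix such layers.

Let $\sigma=c_2\sqrt{\ln(k\Gamma)}$ for a large constant $c_2$. Run Algorithm~\ref{general:algo}, or Algorithm~\ref{sweep:algo} with $\kappa=3$, using $w=2I\sigma$, $d=1$ and
\[
U(y)=R_0\cup\bigcup_{i\ge1}\{x\in R_i: y_x>(2i-1)\sigma\}.
\]
Then $k\le T=\tilde O(k)$ and $\lambda=\tilde O(1)$, which gives the claimed sizes and numbers of batches. The quantity $nr$ is polynomial in $k\Gamma$ and $\sigma$, so we can choose $c_2$ with $2nre^{-\sigma^2/2}\le\eps$.

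Consider an ideal execution in which responses use $f_t(y)=\pi_t\big(S(R_0\cup(U(y)\cap P))\big)$. If this sketch ever differs from $S(U(y))$, then QR keeps its current map from that point on, which preserves any bound on its drift. Proposition~\ref{misses:prop} applies to the ideal execution. Together with the Gaussian tail bound, it shows that with probability at least $1-6\eps$ all of the following hold: $M\subseteq P$ throughout, there are at least $\eta r$ misses, and each coordinate of each query is at distance less than $\sigma$ from its mean.

We claim that on this event the two sketches always agree, so the real and ideal executions coincide. In both algorithms every query is drawn from some $\cG(\mu,\tau)$ in which all levels are at least $\tau$. Hence all coordinates have mean at least $\tau$, and those outside $P$ have mean exactly $\tau$.

If $U=U(y)$ contains no key of $R\setminus P$, the claim is immediate. Otherwise let $i$ be the highest layer in which it contains such a key $x$. Then $\tau>y_x-\sigma>(2i-2)\sigma$. All coordinates therefore exceed $(2i-3)\sigma$, and so $R_{<i}\subseteq U$. By Lemma~\ref{pool:lemma}, we can delete $R_i\setminus P$ from $U$ without changing the sketch. We can then delete $R_{i-1}\setminus P$, and so on down to $R_1\setminus P$. This proves the claim.

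On the same event, a challenge with $\chi=1$ has all coordinates above $(2I-1)\sigma$, so $|U|=2^Im\ge\Gamma A$. A challenge with $\chi=0$ has $U\subseteq R_0\cup M$, so $|U|\le A$. Every miss is thus an error. The total failure probability is at most $7\eps\le0.01$. \qed

\end{document}
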